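\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSet}{\mathtt{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Optimal Constrained Submodular Maximization\\ via a Deterministic Solver}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilinear relaxation is the standard route to maximizing a non-negative submodular function under a constraint. For solvable down-closed polytopes, the best possible approximation ratio was recently shown to be a constant $\chi \in [0.464, 0.471]$. However, the algorithms that handle all such polytopes either sample random sets or assume an oracle for the multilinear extension.

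We give a deterministic polynomial time algorithm that achieves the ratio $\chi-\eps$ over every solvable down-closed polytope, using only values of the set function. Deterministic algorithms with this ratio were previously known for a matroid constraint and for a constant number of knapsack constraints. Our technique needs no combinatorial structure in the constraint. As an application, we raise the deterministic ratio for packing constraints of large width from $1/6-\eps$ to $\chi-\eps$.
\end{abstract}

\section{Introduction}

A function $f\colon 2^\cN\to\bR$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq\cN$. Cut functions, coverage functions and entropy have this property, and so constrained submodular maximization captures many problems at once. The most general method for such problems first solves a continuous relaxation and then rounds the result. Its appeal is that a single solver serves all constraints. Its cost has been randomness, because the objective of the relaxation is an expectation over exponentially many sets. This paper shows that the cost can be avoided with an arbitrarily small loss in the ratio.

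\subsection{Solvers for the Multilinear Relaxation}

For $x\in[0,1]^\cN$, let $\RSet(x)$ include each element $i$ independently with probability $x_i$. The \emph{multilinear extension} of $f$ is $F(x)=\bE[f(\RSet(x))]$, and the multilinear relaxation~\cite{CCPV11} asks to maximize $F$ over a polytope $P\subseteq[0,1]^\cN$. We assume that $f$ is non-negative and is given by a value oracle. We also assume that $P$ is \emph{down-closed} ($0\le y\le x\in P$ implies $y\in P$) and \emph{solvable} (linear functions can be maximized over it). Let $OPT$ be a set of maximum value among those whose characteristic vectors lie in $P$.

Feldman, Naor and Schwartz~\cite{FNS11} obtained the ratio $1/e-o(1)$ in this setting, and Ene and Nguyen~\cite{EN16} obtained $0.372$. Buchbinder and Feldman improved this to $0.385$~\cite{BF16} and later to $0.401$~\cite{BF24a}. In 2026, Aggarwal and Lu~\cite{AL26} reached $4/9-\eps$, and Aggarwal and Du~\cite{AD26} reached $2\sqrt3-3-\eps$. Meanwhile, the hardness bound dropped from $0.478$~\cite{GV11} to $8/17$~\cite{FK26} and then below $0.4705$~\cite{AL26}.

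Chen, Gao, Lin, Sun and Zhang~\cite{CGLSZ} closed the gap. They identified a constant $\chi$, whose definition we recall in Section~\ref{sec:prelim}, such that $\chi-\eps$ is achievable given exact oracles for $F$ and $\nabla F$. They also showed that polynomially many value queries cannot yield a constant ratio above $\chi$, even for a partition matroid. Matroid polytopes can be rounded without loss, so this bound applies to the relaxation too. By the earlier results, $2\sqrt3-3\le\chi<0.4705$.

When only $f$ is available, these solvers access $F$ by sampling. Buchbinder and Feldman~\cite{BF18} asked whether algorithms based on the multilinear extension can be derandomized. The answers so far concern particular constraints. For a matroid, the monotone case was settled in~\cite{BF24b}, and the general case advanced through $1/e-\eps$~\cite{BF25}, $0.385-\eps$~\cite{CGLSZa} and $0.401$~\cite{CLSZ}. The closest result to ours is again due to Chen et al.~\cite[Theorem~4]{CGLSZ}, who obtain $\chi-\eps$ deterministically for one matroid and, by a reduction to partition matroids, for a constant number of knapsacks. Their algorithm relies on the matroid partition theorem and on matroid local search. We are not aware of a published deterministic algorithm with any constant ratio for general $P$.

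\subsection{Our Contribution}

We show that the main theorem of~\cite{BF16} holds, in its full generality, with the optimal ratio and without randomness.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. Given a value oracle for a non-negative submodular function $f$ and a solvable down-closed polytope $P$, one can compute deterministically, in polynomial time, a vector $x\in P$ with $F(x)\ge(\chi-\eps)\cdot f(OPT)$. In particular, the ratio $0.464$ is achievable deterministically.
\end{theorem}

The constant $\chi$ cannot be raised. The gain over~\cite{CGLSZ} is that one algorithm is deterministic, uses only set values, and handles every polytope. As in their deterministic algorithm, the degree of the polynomial depends on $\eps$. Our proof uses compactness and gives no explicit bound on this degree.

The solver's output has enough structure to derandomize independent rounding as well. This gives the next theorem, which improves on the deterministic ratio $1/6-\eps$ of Sun et al.~\cite{SZZZ} for packing constraints of large width.

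\begin{theorem}\label{thm:packing}
For every $\eps>0$ there are a constant $C$ and a deterministic polynomial time $(\chi-\eps)$-approximation algorithm for maximizing a non-negative submodular function subject to $m$ constraints $\sum_{i\in S}a_{ji}\le b_j$, where $a_{ji}\in[0,1]$ and $b_j\ge C\ln(2m)$. The number $m$ is part of the input.
\end{theorem}

At a point $x\in P$, our algorithm finds either a good solution below $x$ or a vector of prices under which the optimum is more expensive than $x$. The difficulty lies in the small coordinates of $x$. They may be as small as $1/|\cN|$ and still carry all the value, and the pseudorandom sets that work for large coordinates do not approximate $F$ on them. We therefore make no attempt to estimate $F$ there. We construct an explicit distribution over \emph{bundles} of small elements and work with the union of a constant number of samples from it. A greedy rule produces such a distribution together with prices, and a potential argument makes the distribution a near-best response to itself. Finally, drawing a Poisson number of bundles makes the elements positively correlated. The value of the union is then a lower bound on $F$ at a feasible point.

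The treatment of small coordinates just described and the rounding of Section~\ref{sec:rounding} are new. The surrounding framework is borrowed. Turning prices into a solver by online linear optimization follows~\cite{PA24,AL26,AD26}. From~\cite{CGLSZ} we take the split into large and small coordinates with a discarded middle range, the description of an instance by two tables, and the use of dual multipliers and prefix chains to obtain prices. Lemma~\ref{lem:profile} is our version of their passage from tables to balanced tests. Lemma~\ref{lem:labels} rests on a Gaussian comparison that they adapt from Adamczyk, Ueltzen and Vondr\'ak~\cite{AUV26}. We prove both lemmata in the forms we need. Chain vectors on small coordinates appear in~\cite{AD26}, and unions of independently activated sets are the basis of~\cite{BF25}.

\section{Preliminaries}\label{sec:prelim}

Let $\cN=\{1,\dots,n\}$. We write $f(i\mid S)=f(S+i)-f(S)$ and $p(S)=\sum_{i\in S}p_i$, and we denote the coordinate-wise product by $\circ$. Vectors defined on part of $\cN$ are padded with zeros. Arithmetic operations and oracle calls have unit cost. An element $i$ with $\one_{\{i\}}\notin P$ belongs to no feasible set, so we delete all such elements.

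The \emph{marginals} of a random set $R$ are the vector $(\Pr[i\in R])_{i\in\cN}$. We compete with the benchmark
\[
V=\max\{\bE[f(R)] : R\text{ is a random set whose marginals lie in }P\}\ge f(OPT).
\]
Fix a random set $O^*$ attaining $V$, and let $o^*\in P$ be its marginals. Let $f_0=\max_{|S|\le1}f(S)\le V$. Since $f$ is non-negative and submodular, it is subadditive, and hence $f(S)\le nf_0$ for all $S$.

A \emph{chain vector} of a submodular function $g$ is obtained by ordering the ground set and letting $\pi_i$ be the marginal value of $i$ with respect to its predecessors. The Lov\'asz extension of $g$ is $\hat g(y)=\int_0^1 g(\{i:y_i>\lambda\})\,d\lambda$. The following facts are standard~\cite{L83,BFNS14}.

\begin{lemma}\label{lem:chain}
Let $g$ be non-negative and submodular, and let $y\in[0,1]^\cN$.
\begin{enumerate}
\item[(a)] Every chain vector $\pi$ obeys $g(\varnothing)+\pi(S)\le g(S)$ for all $S$, with equality for the whole ground set. Consequently, $\|\pi\|_1\le2\|g\|_\infty$.
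\item[(b)] $\hat g(y)=g(\varnothing)+\max_\pi\ip{\pi}{y}$, and ordering by decreasing $y_i$ attains the maximum.
\item[(c)] Every random set $R$ with marginals $y$ obeys $\bE[g(R)]\ge\hat g(y)\ge(1-\|y\|_\infty)\,g(\varnothing)$.
\end{enumerate}
\end{lemma}

The next lemma is also known (see~\cite{CV04}).

\begin{lemma}\label{lem:harris}
Let $R$ be a random set with marginals $y$ that is a non-decreasing function of finitely many independent real random variables. Then $\bE[g(R)]\le\bE[g(\RSet(y))]$ for every submodular $g$.
\end{lemma}
\begin{proof}
Write $g(R)=g(R-i)+\one[i\in R]\cdot g(i\mid R-i)$. The first factor of the product is non-decreasing in the underlying variables and the second is non-increasing. By Harris's inequality~\cite{H60}, their covariance is non-positive. Thus, replacing $\one[i\in R]$ with an independent copy does not decrease the expectation. The new set satisfies the same hypothesis, so we can do this for each $i$ in turn.
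\end{proof}

We now recall the definition of $\chi$ from~\cite{CGLSZ}. Let $q\in(0,1)^k$ be rational. Write points of $[0,1]^{2k}$ as $z=(u,v)$, and put $\Delta w=(w,w)$ and $z^*=(\one,\mathbf0)$. A \emph{balanced test} for $q$ is a polynomial $J$ with rational coefficients that is positive on $[0,1]^{2k}$, has only negative Hessian entries there, and obeys
\[
(1-q_j)\,\partial_{u_j}J(\Delta w)=q_j\,\partial_{v_j}J(\Delta w)\qquad\text{for all $j$ and all }w\in[0,1]^k.
\]
The constant $\chi$ is the infimum of $\max_{0\le w\le q}J(\Delta w)/J(z^*)$ over all $k$, $q$ and $J$.

\section{Main Algorithm}\label{sec:main}

From now on, $\eps\le1/50$ is a positive rational constant. The algorithm has two components. The first is the online conditional gradient method, specialized to linear rewards.

\begin{lemma}[{Hazan and Kale~\cite{HK12}; see~\cite[Chapter 7]{H16}}]\label{lem:online}
Given a solvable polytope $P\subseteq[0,1]^n$, a horizon $T$ and a bound $W$, there is a deterministic algorithm, taking polynomial time per round, that picks $x_t\in P$ after seeing $p_1,\dots,p_{t-1}$ and has the following guarantee. If $\|p_t\|_2\le W$ for all $t$, then $\sum_{t=1}^T\ip{p_t}{o-x_t}\le O(W\sqrt n\,T^{3/4})$ for every $o\in P$.
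\end{lemma}

The second component is a pricing procedure, which we develop in Section~\ref{sec:pricing}.

\begin{theorem}\label{thm:pricing}
There are a constant $C_\eps$ and a deterministic polynomial time algorithm that maps any $x\in P$ to a vector $0\le y\le x$, a number $\alpha$ and a vector $p$ with $\|p\|_\infty\le C_\eps nf_0$, such that
\[
F(y)\ge\alpha-\eps V\qquad\text{and}\qquad(\chi-4\eps)V\le\alpha+\ip{p}{o^*-x}.
\]
\end{theorem}

Algorithm~\ref{alg:main} combines the two. The numbers $\alpha$ let it choose an output without evaluating $F$.

\begin{algorithm}[ht]
\caption{\textsf{Main Algorithm}$(f,P)$}\label{alg:main}
\DontPrintSemicolon
Start the algorithm of Lemma~\ref{lem:online} with horizon $T$ and $W=C_\eps n^{3/2}f_0$.\;
\For{$t=1$ \KwTo $T$}{
Obtain $x_t$ from this algorithm.\;
Compute $(y_t,\alpha_t,p_t)$ from $x_t$ by Theorem~\ref{thm:pricing}, and feed back $p_t$.\;
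}
\Return the vector $y_t$ for which $\alpha_t$ is largest.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output lies in $P$ because $P$ is down-closed. Since $f_0\le V$, a horizon $T=O_\eps(n^8)$ makes the average of $\ip{p_t}{o^*-x_t}$ at most $\eps V$. Averaging the second inequality of Theorem~\ref{thm:pricing} over $t$ gives
\begin{equation}\label{eq:alpha}
\max_t\alpha_t\ge(\chi-5\eps)V.
\end{equation}
By the first inequality, the output has value at least $(\chi-6\eps)V$. It remains to rescale $\eps$.
\end{proof}

\section{Pricing with Bundles}\label{sec:pricing}

It is convenient to treat first vectors whose coordinates are either very small or taken from a fixed list.

\begin{theorem}\label{thm:simple}
Let $q\in(0,1)^k$ have distinct rational coordinates, the smallest being $q_{\min}$. There are a rational $\delta\in(0,q_{\min})$ and a deterministic polynomial time algorithm with the following guarantee. Given $x\in P$ with all coordinates in $[0,\delta]\cup\{q_1,\dots,q_k\}$, it outputs $0\le y\le x$, $\alpha$ and $p$ such that $\|p\|_\infty=O_{q,\eps}(nf_0)$, $F(y)\ge\alpha-\eps V$, and every random set $O$ with marginals $o\in P$ obeys
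\[
\chi\cdot\bE[f(O)]\le\alpha+\ip{p}{o-x}+2\eps V.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pricing} given Theorem~\ref{thm:simple}]
Let $N=\lceil1/\eps\rceil$ and $\delta_0=1$. For $l=1,\dots,N$, let $q^l$ list the numbers $1-\eps,(1-\eps)^2,\dots$ down to the first one that is at most $\delta_{l-1}$. Let $\delta_l<\delta_{l-1}$ be the constant that Theorem~\ref{thm:simple} provides for $q^l$.

Define $x^l\le x$ as follows. Coordinates of $x$ in $[0,\delta_l]$ are kept, those in $(\delta_l,\delta_{l-1}]$ become $0$, and larger ones are rounded down to an entry of $q^l$. Let $\rho^l_i=x^l_i/x_i$, with $0/0=1$. For each $i$, we have $\rho_i^l\ge1-\eps$ for all but at most one $l$. Run the algorithm of Theorem~\ref{thm:simple} on each $x^l$ to get $(y^l,\alpha^l,p^l)$. Output the pair $(y^l,\alpha^l)$ with the largest $\alpha^l$, together with $p=\frac1N\sum_l\rho^l\circ p^l$.

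Let $O^l$ retain each $i\in O^*$ independently with probability $\rho^l_i$. Its marginals are $\rho^l\circ o^*\in P$, and $x^l=\rho^l\circ x$. Therefore,
\[
\chi\cdot\bE[f(O^l)]\le\alpha^l+\ip{\rho^l\circ p^l}{o^*-x}+2\eps V.
\]
For uniformly random $l$, and given $O^*$, each element is removed with probability at most $2\eps$. Lemma~\ref{lem:chain}(c), applied to $S\mapsto f(O^*\setminus S)$, gives $\frac1N\sum_l\bE[f(O^l)]\ge(1-2\eps)V$. Averaging the displayed inequality over $l$ completes the proof.
\end{proof}

The rest of this section proves Theorem~\ref{thm:simple}. Let $\cN_j=\{i:x_i=q_j\}$ for $1\le j\le k$, and let $\cN_0$ contain the remaining, \emph{small}, elements. If $V=0$, then $f$ is identically zero. Otherwise we assume $V=1$ in the analysis. This loses no generality, since scaling $f$ merely scales the outputs $\alpha$ and $p$ of our algorithm.

\subsection{Three Tools}

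Let $K=3/q_{\min}$, and let $\Omega$ be the set of rational points $(z,s,t)\in[0,1]^{2k}\times[0,\infty)\times\{0,1\}$. A \emph{profile} is a function $G$ on $\Omega$ with $0\le G(z,s,t)\le K(1+s)$. One should think of $G((u,v),s,t)$ as the value of a random solution. This solution takes elements of $\cN_j\cap O$ with probability $u_j$, elements of $\cN_j\setminus O$ with probability $v_j$, and $s$ times the small part of $x$. If $t=1$, it also takes $O\cap\cN_0$. The points $(\Delta w,s,0)$ are those that can be evaluated without knowing $O$.

Put $A(z,s)=G(z,s,0)$ and $c(z,s)=G(z,s,1)-G(z,s,0)$, and let $e_j$ be the $j$-th unit vector of $\bR^k$. Consider the following inequalities, for all choices of parameters that keep their arguments in $\Omega$.
\begin{itemize}
\item[(P1)] $G(\omega+a+a')-G(\omega+a)-G(\omega+a')+G(\omega)\le0$ for all vectors $a,a'\ge0$.
\item[(P2)] For all $j$ and $b>0$, with $w'=w+be_j$,
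\begin{align*}
(1-q_j)A(\Delta w,s)+q_jA(\Delta w',s)-A((w',w),s)&\le0,\\
q_jA(\Delta w,s)+(1-q_j)A(\Delta w',s)-A((w,w'),s)&\le0.
\end{align*}
\item[(P3)] $-c(\Delta w,s)\le0$.
\item[(P4)] $b\cdot c(\Delta w,s)-A(\Delta w,s)+A(\Delta w,s-b)\le0$ for all $b>0$.
\end{itemize}
Each left hand side is a linear form $\ell(G)$ in finitely many values of $G$. A \emph{candidate} is a rational pair $(w,s)$ with $0\le w\le q$ and $0\le s<1$. Our first tool is proved in Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
If a profile obeys (P1)--(P4), then the supremum of $A(\Delta w,s)$ over all candidates is at least $\chi\cdot G(z^*,0,1)$.
\end{lemma}

\begin{corollary}\label{cor:certificate}
There are a finite set $\cC$ of candidates, a finite set $\cL$ of forms from (P1)--(P4), and rational weights $\mu_\ell\ge0$ such that every profile $G$ obeys
\begin{equation}\label{eq:certificate}
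\chi\cdot G(z^*,0,1)\le\eps+\max_{(w,s)\in\cC}A(\Delta w,s)+\sum_{\ell\in\cL}\mu_\ell\,\ell(G).
\end{equation}
\end{corollary}
\begin{proof}
Add to (P1)--(P4) the inequality $A(\Delta w,s)+\eps-\chi G(z^*,0,1)\le0$ for every candidate. By Lemma~\ref{lem:profile}, no profile satisfies the whole system. The set of profiles is compact in the product topology, and each inequality defines a closed subset. Hence, some finite subsystem is already infeasible. It involves finitely many values of $G$, which range over a box. By the minimax theorem, some convex combination of its left hand sides is positive on the entire box, and we may perturb the weights to be rational. Taking $G=0$ shows that the added inequalities have positive total weight. Dividing by this weight gives~\eqref{eq:certificate}.
\end{proof}

These objects depend only on $q$ and $\eps$, so they are built into the algorithm. Let $r$ be a common denominator of the coordinates of all points used in~\eqref{eq:certificate}. Let $\Lambda$ be a sufficiently large constant multiple of $r$, and set $\delta=1/\Lambda$. \emph{Until the end of this section, $O(\cdot)$ hides constants that depend on $q$ and $\eps$, but not on $\Lambda$ or $n$.}

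The second tool handles the elements that are not small. For a vector of \emph{labels} $\theta\in\{1/r,2/r,\dots,1\}^\cN$, let $T_\theta(y)=\{i:\theta_i\le y_i\}$. The next lemma is proved in Appendix~\ref{app:labels}.

\begin{lemma}\label{lem:labels}
For fixed $r$ and $\xi\in(0,1)$, one can construct deterministically, in polynomial time, a distribution of polynomial support over label vectors $\theta$ such that
\[
\bigl|\bE[g(T_\theta(y))]-\bE[g(\RSet(y))]\bigr|\le\xi\|g\|_\infty
\]
for every non-negative submodular $g$ and every $y\in\{0,1/r,\dots,1\}^\cN$. Moreover, $\theta$ is within total variation distance $\xi/n^2$ of a non-decreasing function of finitely many independent random variables.
\end{lemma}

The third tool constructs bundles and prices. It is a fractional form of the greedy rule for submodular welfare~\cite{LLN06}, in which the support is kept small in the spirit of~\cite{BF18}.

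\begin{lemma}\label{lem:greedy}
Given a submodular function $h$ on $\cN_0$ and $d\in[0,1]^{\cN_0}$, one can compute deterministically, in polynomial time, the distribution of a random set $B$ and a vector $0\le p\le2\|h\|_\infty\one$ with the following properties. The distribution has at most $n+1$ sets in its support, its marginals are at most $d$, and
\[
\bE[h(B)]=h(\varnothing)+\ip pd,\qquad \bE[h(B\cup S)]\le\bE[h(B)]+p(S)\quad\text{for all }S\subseteq\cN_0.
\]
\end{lemma}
\begin{proof}
Start from the empty set and process the elements one at a time. Let $B_i$ be the random set just before $i$ is processed. Sort its support by $h(i\mid B_i)$, and let $\mathcal E_i$ be an event of probability exactly $d_i$ on which this quantity is largest. Forming $\mathcal E_i$ splits at most one atom. Let $p_i=\max\{0,\bE[h(i\mid B_i)\mid\mathcal E_i]\}$. When $d_i=0$, use the maximum of $h(i\mid B_i)$ over the support in place of the conditional expectation. If $p_i>0$, add $i$ to the set on the event $\mathcal E_i$.

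This step adds at most one set to the support and raises the expected value by exactly $d_ip_i$. Next, we have $\bE[\one[i\notin B]\cdot h(i\mid B_i)]\le p_i$. Indeed, if $p_i>0$, then $h(i\mid B_i)\le p_i$ outside $\mathcal E_i$. If $p_i=0$, then $i$ is never added and $\bE[h(i\mid B_i)]\le0$. The last claim now follows from $h(B\cup S)-h(B)\le\sum_{i\in S\setminus B}h(i\mid B_i)$.
\end{proof}

\subsection{The Procedure}

Let $\theta$ be given by Lemma~\ref{lem:labels} with $\xi=1/\Lambda$. Let $y^w$ be the vector that equals $w_j$ on $\cN_j$ and $0$ on $\cN_0$. A \emph{bundle distribution} is a distribution $D$ over subsets of $\cN_0$ with marginals at most $x/\Lambda$. In particular, a bundle contains any given element with probability at most $\Lambda^{-2}$. Let $U_m$ be the union of $m$ independent samples from $D$, and define for $S\subseteq\cN_0$
\[
f^D_{w,m}(S)=\bE[f(T_\theta(y^w)\cup U_m\cup S)].
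\]
This function is non-negative and submodular. It can be evaluated exactly in polynomial time when $m$ is constant and $D$ has polynomial support.

Let $\cL_4\subseteq\cL$ consist of the forms of type (P4). Denote the parameters of such a form by $w_\ell,s_\ell,b_\ell$, put $m_\ell=s_\ell\Lambda$, and let
\[
h_D=\sum_{\ell\in\cL_4}\mu_\ell b_\ell\cdot f^D_{w_\ell,m_\ell}.
\]
Given $D$, we also assign a price vector $p^\ell$ to every form $\ell\in\cL$ of type (P2) or (P3).
\begin{itemize}
\item For type (P2), let $\pi$ be any chain vector of the function
\begin{equation}\label{eq:phi}
\varphi(S)=\bE[f(T_\theta(y^w+b\one_S)\cup U_{s\Lambda})],\qquad S\subseteq\cN_j.
\end{equation}
This function is submodular because, for fixed $\theta$, the set $T_\theta(y^w+b\one_S)$ is the union of $T_\theta(y^w)$ with the intersection of $S$ and a fixed set. Set $p^\ell=-\pi$ for the first form in (P2), and $p^\ell=\pi$ for the second.
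\item For type (P3), let $\pi$ be the chain vector of $f^D_{w,s\Lambda}$ for the order of decreasing $x_i$, and set $p^\ell=-\pi$.
\end{itemize}

\begin{algorithm}[ht]
\caption{\textsf{Pricing with Bundles}$(f,x)$}\label{alg:pricing}
\DontPrintSemicolon
Let $D_1$ be concentrated on $\varnothing$.\;
\For{$\tau=1$ \KwTo $\Lambda^5$}{
Apply Lemma~\ref{lem:greedy} to $h_{D_\tau}$ and the restriction of $x/\Lambda$ to $\cN_0$, obtaining $D'_\tau$ and $p'_\tau$.\;
$\mathrm{gap}_\tau\gets\bE_{B\sim D'_\tau}[h_{D_\tau}(B)]-\bE_{B\sim D_\tau}[h_{D_\tau}(B)]$.\;
$D_{\tau+1}\gets(1-\Lambda^{-3})D_\tau+\Lambda^{-3}D'_\tau$.\;
}
Let $(D,D',p')$ be the triple $(D_\tau,D'_\tau,p'_\tau)$ with the smallest $\mathrm{gap}_\tau$.\;
Let $(\bar w,\bar s)\in\cC$ maximize $f^D_{\bar w,\bar s\Lambda}(\varnothing)$, and let $\alpha$ be this maximum.\;
Set $y_i\gets\bar w_j$ for $i\in\cN_j$, $j\ge1$, and $y_i\gets1-\exp(-\Lambda\Pr_{B\sim D}[i\in B])$ for $i\in\cN_0$.\;
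$p\gets p'+\sum_\ell\mu_\ell p^\ell$, summing over the forms in $\cL$ of types (P2) and (P3).\;
\Return $(y,\alpha,p)$.
\end{algorithm}

The procedure appears as Algorithm~\ref{alg:pricing}.\footnote{The exponentials need not be exact. If $(1-1/\Lambda)y\le\tilde y\le y$, then $F(\tilde y)\ge(1-1/\Lambda)F(y)$, by Lemma~\ref{lem:chain}(c) applied to $S\mapsto f(\RSet(y)\setminus S)$. The error term of Lemma~\ref{lem:output} absorbs this loss.} Every distribution it builds is a bundle distribution with at most $(\Lambda^5+1)(n+1)$ sets in its support. Thus, it runs in polynomial time. Since $f\le nf_0$, we also have $\|p\|_\infty=O(nf_0)$.

\subsection{Analysis}

Fix a random set $O$ with marginals $o\in P$, independent of the labels and the bundles. Put $O_0=\varnothing$ and $O_1=O\cap\cN_0$.

\begin{observation}\label{obs:bound}
If $U$ is a union of at most $s\Lambda$ samples from (possibly different) bundle distributions, and $t\in\{0,1\}$, then $\bE[\max_{T\subseteq\cN\setminus\cN_0}f(T\cup U\cup O_t)]\le K(1+s)$.
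\end{observation}
\begin{proof}
The set that equals $T$ with probability $q_{\min}$, and is otherwise empty, has marginals at most $x$. Hence, $f(T)\le1/q_{\min}$. The set $O_t$ has marginals in $P$, and so does any union of at most $\Lambda$ bundles. By subadditivity, the expectation is at most $1/q_{\min}+\lceil s\rceil+1$.
\end{proof}

For $z=(u,v)$, let $y^{O,z}$ equal $u_j$ on $\cN_j\cap O$, $v_j$ on $\cN_j\setminus O$, and $0$ on $\cN_0$. At the points used in~\eqref{eq:certificate}, define
\[
G(z,s,t)=\bE[f(T_\theta(y^{O,z})\cup U_{s\Lambda}\cup O_t)],
\]
where the bundles come from the distribution $D$ selected by the algorithm. Set $G=0$ elsewhere. Define $G^*$ in the same way, but with independent uniform labels. By Observation~\ref{obs:bound}, both are profiles. Applying Lemma~\ref{lem:labels} for each value of $O$ and the bundles, and using the observation again, gives $|G-G^*|=O(1/\Lambda)$. Note that
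\begin{equation}\label{eq:values}
G(z^*,0,1)=\bE[f(O)]\qquad\text{and}\qquad G(\Delta w,s,t)=\bE[f^D_{w,s\Lambda}(O_t)].
\end{equation}
We now bound the four types of forms in turn.

\begin{lemma}\label{lem:p1}
Every $\ell\in\cL$ of type (P1) obeys $\ell(G)\le O(1/\Lambda)$.
\end{lemma}
\begin{proof}
It suffices to bound $\ell(G^*)$. Let $R$ be the random set defining $G^*(\omega)$. We build sets $X$ and $Y$ so that $R\cup X$, $R\cup Y$ and $R\cup X\cup Y$ are distributed as the sets defining $G^*$ at $\omega+a$, $\omega+a'$ and $\omega+a+a'$. An element outside $\cN_0$ joins $X$ or $Y$ if its label falls in one of two disjoint ranges. These ranges lie above the range used by $R$, and their lengths are given by the coordinates of $a$ and $a'$ that govern the element. Next, $X$ and $Y$ receive separate fresh bundles, as many as the $s$-coordinates of $a$ and $a'$ require. Finally, at most one of $a$ and $a'$ has $t$-coordinate $1$, and the corresponding set receives $O_1$.

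By submodularity,
\begin{equation}\label{eq:overlap}
f(R\cup X\cup Y)-f(R\cup X)-f(R\cup Y)+f(R)\le f(R)-f(R\cup(X\cap Y)).
\end{equation}
Every element of $X\cap Y$ lies in one of the $O(\Lambda)$ fresh bundles. Given $R$, it therefore appears with probability $O(1/\Lambda)$. By Lemma~\ref{lem:chain}(c), the right hand side has expectation at most $O(1/\Lambda)\cdot\bE[f(R)]$.
\end{proof}

\begin{lemma}\label{lem:p23}
Every $\ell\in\cL$ of type (P2) or (P3) obeys $\ell(G)\le\ip{p^\ell}{o-x}+O(1/\Lambda)$.
\end{lemma}
\begin{proof}
For type (P2), let $\varphi$ be as in~\eqref{eq:phi}. We have $\varphi(\cN_j)=\varphi(\varnothing)+\pi(\cN_j)$ and $\ip\pi x=q_j\pi(\cN_j)$. By Lemma~\ref{lem:chain}(a), the two forms are
\begin{align*}
\varphi(\varnothing)+q_j\pi(\cN_j)-\bE[\varphi(\cN_j\cap O)]&\le\ip\pi x-\ip\pi o,\\
\varphi(\varnothing)+(1-q_j)\pi(\cN_j)-\bE[\varphi(\cN_j\setminus O)]&\le\ip\pi o-\ip\pi x.
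\end{align*}
For type (P3), let $g=f^D_{w,s\Lambda}$. Then $\ell(G)=g(\varnothing)-\bE[g(O_1)]\le-\ip\pi o$. Since $x_i\le1/\Lambda$ on $\cN_0$, parts (b) and (c) of Lemma~\ref{lem:chain} give $\ip\pi x\ge-g(\varnothing)/\Lambda$. The claim follows because $g(\varnothing)=O(1)$.
\end{proof}

The forms of type (P4) are bounded together. This is where the choice of $D$ matters.

\begin{lemma}\label{lem:gap}
$\min_\tau\mathrm{gap}_\tau\le O(\Lambda^{-2})$.
\end{lemma}
\begin{proof}
For a bundle distribution $Q$, define the potential
\[
\Psi(Q)=\sum_{\ell\in\cL_4}\frac{\mu_\ell b_\ell}{m_\ell+1}\,f^Q_{w_\ell,m_\ell+1}(\varnothing).
\]
Observation~\ref{obs:bound} gives $0\le\Psi(Q)\le O(1)$. If $Q=(1-\gamma)D_\tau+\gamma D'_\tau$, then
\[
f^Q_{w,m+1}(\varnothing)=\sum_{j=0}^{m+1}\binom{m+1}{j}\gamma^j(1-\gamma)^{m+1-j}\beta_j,
\]
where $\beta_j$ is the expected value when $j$ bundles come from $D'_\tau$ and the others from $D_\tau$. For $m=m_\ell$, the observation gives $0\le\beta_j\le O(1)$. The derivative of this polynomial at $0$ is $(m+1)(\beta_1-\beta_0)$, and its second derivative is $O(m^2)$ in absolute value on $[0,1]$. Hence, as a function of $\gamma$, the potential has derivative $\mathrm{gap}_\tau$ at $0$ and second derivative $O(\Lambda)$. Thus,
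\[
\Psi(D_{\tau+1})-\Psi(D_\tau)\ge\Lambda^{-3}\mathrm{gap}_\tau-O(\Lambda^{-5}).
\]
Summing over the $\Lambda^5$ iterations gives $\Lambda^2\min_\tau\mathrm{gap}_\tau\le O(1)$.
\end{proof}

\begin{lemma}\label{lem:p4}
$\sum_{\ell\in\cL_4}\mu_\ell\,\ell(G)\le\ip{p'}{o-x}+O(1/\Lambda)$.
\end{lemma}
\begin{proof}
Write $h=h_D$ and $a_\ell(m)=f^D_{w_\ell,m}(\varnothing)$, and let
\[
\Sigma=\sum_{\ell\in\cL_4}\mu_\ell\,[a_\ell(m_\ell)-a_\ell(m_\ell-b_\ell\Lambda)].
\]
Then $|\Sigma|=O(1)$, and by~\eqref{eq:values} the sum we need to bound equals $\bE[h(O_1)]-h(\varnothing)-\Sigma$.

Apply~\eqref{eq:overlap} with $X$ and $Y$ being single fresh bundles. An element lies in both with probability at most $\Lambda^{-4}$. So, by Lemma~\ref{lem:chain}(c), the second differences of $a_\ell$ on $\{0,\dots,m_\ell+1\}$ are at most $O(\Lambda^{-4})$. Comparing the last increment of $a_\ell$ with each of the $b_\ell\Lambda$ increments before it yields
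\[
b_\ell\Lambda\,[a_\ell(m_\ell+1)-a_\ell(m_\ell)]\le a_\ell(m_\ell)-a_\ell(m_\ell-b_\ell\Lambda)+O(\Lambda^{-2}).
\]
Summing with weights $\mu_\ell$ gives $\Lambda(\bE_{B\sim D}[h(B)]-h(\varnothing))\le\Sigma+O(\Lambda^{-2})$. Now let $B'\sim D'$. By Lemmata~\ref{lem:greedy} and~\ref{lem:gap},
\begin{equation}\label{eq:cost}
\ip{p'}x=\Lambda(\bE[h(B')]-h(\varnothing))\le\Sigma+O(1/\Lambda).
\end{equation}
On the other hand, Lemmata~\ref{lem:chain}(c) and~\ref{lem:greedy} give
\[
(1-\Lambda^{-2})\,\bE[h(O_1)]\le\bE[h(B'\cup O_1)]\le h(\varnothing)+\ip{p'}x/\Lambda+\ip{p'}o.
\]
As $\bE[h(O_1)]=O(1)$, we obtain
\[
\bE[h(O_1)]-h(\varnothing)\le(1+1/\Lambda)\ip{p'}x+\ip{p'}{o-x}+O(\Lambda^{-2}).
\]
By~\eqref{eq:cost}, the first term on the right is at most $\Sigma+O(1/\Lambda)$.
\end{proof}

It remains to relate $\alpha$ to the true multilinear extension.

\begin{lemma}\label{lem:output}
The output obeys $y\le x$ and $F(y)\ge\alpha-O(1/\Lambda)$.
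\end{lemma}
\begin{proof}
The first claim follows from $\bar w\le q$ and $1-e^{-a}\le a$. Let $M$ be an independent Poisson variable with mean $\Lambda$. Among $M$ samples from $D$, the numbers of occurrences of the different bundles are independent Poisson variables. Hence, $\RSet(y^{\bar w})\cup U_M$ has marginals $y$ and satisfies the hypothesis of Lemma~\ref{lem:harris}, which gives $F(y)\ge\bE[f(\RSet(y^{\bar w})\cup U_M)]$.

Since $\bar s<1$ and $\cC$ is finite, Chebyshev's inequality shows that $\bar s\Lambda\le M\le2\Lambda$ with probability $1-O(1/\Lambda)$. For such $M$, the bundles after the first $\bar s\Lambda$ contain any given element with probability at most $2/\Lambda$. By Lemma~\ref{lem:chain}(c) and the non-negativity of $f$, we get $F(y)\ge(1-O(1/\Lambda))\,G^*(\Delta\bar w,\bar s,0)$. Finally, $G^*(\Delta\bar w,\bar s,0)$ is within $O(1/\Lambda)$ of $G(\Delta\bar w,\bar s,0)=\alpha=O(1)$.
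\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Apply Corollary~\ref{cor:certificate} to $G$. By~\eqref{eq:values} and Lemmata~\ref{lem:p1}, \ref{lem:p23} and~\ref{lem:p4},
\[
\chi\cdot\bE[f(O)]\le\eps+\alpha+\ip p{o-x}+O(1/\Lambda).
\]
Choose $\Lambda\ge1/(\eps q_{\min})$ so large that this error term and the one in Lemma~\ref{lem:output} are at most $\eps$.
\end{proof}

\section{Rounding for Packing Constraints}\label{sec:rounding}

We use the method of pessimistic estimators~\cite{R88}, with the bundles standing in for $F$. To keep the estimator computable we must truncate the number of bundles, and the main point is that the resulting errors do not accumulate over the $n$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
It suffices to obtain the ratio $\chi-O(\eps)$ for small $\eps$ when all $b_j\ge2\eps^{-2}\ln(m/\eps)$. In this proof, $O(\cdot)$ hides absolute constants, and $OPT$ is optimal for the packing problem. Run Algorithm~\ref{alg:main} on
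\[
P=\{x\in[0,1]^\cN:\ip{a_j}x\le(1-2\eps)b_j\text{ for all }j\}.
\]
This polytope contains the unit vectors, and its benchmark obeys $V\ge(1-2\eps)f(OPT)$. We may assume $V>0$. Consider the execution of Algorithm~\ref{alg:pricing} that produced the output, and keep its notation. By~\eqref{eq:alpha} and $F(y)\le V$, we have $V/3\le(\chi-5\eps)V\le\alpha\le2V$.

Let $Z=T_\theta(y^{\bar w})\cup U_M$, where $M$ is Poisson with mean $\Lambda$, and let $z$ be the marginals of $Z$. On $\cN_0$ we have $z_i\le x_i$. Elsewhere, Lemma~\ref{lem:labels} applied to $g(S)=\one[i\in S]$ gives $z_i\le x_i+1/\Lambda\le(1+\eps)x_i$. Thus, $\ip{a_j}z\le(1-\eps)b_j$. Let $\bar M\ge2\Lambda$ be a constant chosen below, and let $Z_{>i}=Z\cap\{i+1,\dots,n\}$. For $S\subseteq\{1,\dots,i\}$, define
\begin{align*}
\Theta_i(S)&=\bE\bigl[\one[M\le\bar M]\cdot f(S\cup Z_{>i})\bigr],\\
\Pi_i(S)&=\sum_je^{\eps(a_j(S)-b_j)}\prod_{i'>i}\bigl(1+z_{i'}(e^{\eps a_{ji'}}-1)\bigr).
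\end{align*}
Both can be computed in polynomial time, up to negligible numerical error. The second paragraph of the proof of Lemma~\ref{lem:output}, with $T_\theta$ in place of $\RSet$, gives $\Theta_0(\varnothing)\ge\alpha-\eps V$. Since $(e^\eps-1)(1-\eps)\le\eps-\eps^2/2$, we also have $\Pi_0(\varnothing)\le\sum_je^{-\eps^2b_j/2}\le\eps$.

Starting from $S_0=\varnothing$, let $S_i$ be whichever of $S_{i-1}$ and $S_{i-1}+i$ has the larger value of $\Theta_i-12\alpha\Pi_i$. Output $S=S_n$. Each choice is at least as good as adding $i$ with probability $z_i$. That random choice preserves $\Pi$ in expectation and changes $\Theta$ in expectation by
\[
\zeta_i=\bE\bigl[\one[M\le\bar M]\cdot(z_i-\one[i\in Z])\cdot f(i\mid S_{i-1}\cup Z_{>i})\bigr].
\]
Therefore,
\begin{equation}\label{eq:rounding}
f(S)-12\alpha\Pi_n(S)\ge\alpha-O(\eps)V+\sum_i\zeta_i.
\end{equation}
Let $\lambda=\max\{1,\max_ja_j(S)/b_j\}$. Every $S'\subseteq S$ obeys $\one_{S'}/(2\lambda)\in P$, and hence $f(S')\le2\lambda V$. We claim that $\sum_i\zeta_i\ge-O(\eps)\lambda V$.

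Consider first $i\notin\cN_0$, and condition on $M$ and the bundles. If the labels were a monotone function of independent variables, Harris's inequality would show that $\one[i\in Z]$ and the marginal value in $\zeta_i$ have non-positive covariance. The actual labels are within total variation distance $1/(\Lambda n^2)$ of such labels, and $f\le nV$. So $\zeta_i\ge-O(V/(\Lambda n))$, and these elements contribute at least $-O(\eps)V$ in total.

Now let $i\in\cN_0$. Let $M'$ count the sampled bundles that contain $i$, let $M''=M-M'$, and let $Z''$ be the set formed like $Z$ but without these $M'$ bundles. Then $M'$ is Poisson with mean at most $1$, it is independent of $(M'',Z'')$, and $z_i=\Pr[M'\ge1]$. Put $\psi=f(i\mid S_{i-1}\cup Z''_{>i})$. The marginal value in $\zeta_i$ is at most $\psi$, and equals $\psi$ if $M'=0$. Splitting according to whether $M'=0$ gives
\begin{align*}
\zeta_i&\ge z_i(1-z_i)\,\bE\bigl[\one[M''\le\bar M]\,\psi\bigr]-(1-z_i)\,\bE\bigl[\one[M'\ge1,\ M\le\bar M]\,\psi\bigr]\\
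&=(1-z_i)\,\bE\bigl[\one[M''\le\bar M<M''+M']\,\psi\bigr].
\end{align*}
Since $\bE[2^{M'}]\le e$, the last event has probability at most $2^{M''-\bar M+1}$ given $(M'',Z'')$. Write $a^-=\max\{0,-a\}$. Using $1-z_i=\Pr[M'=0]$, independence and submodularity, we get
\[
\zeta_i\ge-\bE\bigl[2^{M-\bar M+1}\cdot\one[i\notin Z]\cdot f(i\mid S_{i-1}\cup Z)^-\bigr].
\]
To sum these bounds, fix $Z$ and let $I$ be the set of $i\notin Z$ with $f(i\mid S_{i-1}\cup Z)<0$. Add the elements of $(S\cup I)\setminus Z$ to $Z$ in increasing order. By submodularity, each $i\in I$ contributes at most $f(i\mid S_{i-1}\cup Z)$, and the others together contribute at most $f(Z\cup(S\setminus I))-f(Z)$. The final value is non-negative, so
\[
\sum_{i\in I}f(i\mid S_{i-1}\cup Z)^-\le f(Z\cup(S\setminus I))\le f(Z)+2\lambda V.
\]
Observation~\ref{obs:bound} gives $\bE[f(Z)\mid M]\le K(1+M/\Lambda)V$, and $M$ has finite exponential moments. Hence, a large enough constant $\bar M$ ensures $\sum_{i\in\cN_0}\zeta_i\ge-\eps\lambda V$. This proves the claim.

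Suppose that $\lambda>1$. As $\eps b_j\ge1$, we have $\Pi_n(S)\ge e^{\lambda-1}\ge\lambda$. The left hand side of~\eqref{eq:rounding} is then at most $2\lambda V-4\lambda V$, while the right hand side is at least $-O(\eps)\lambda V$. This is impossible for small $\eps$. Thus $\lambda=1$, which means that $S$ is feasible, and~\eqref{eq:rounding} gives $f(S)\ge(\chi-O(\eps))V$.
\end{proof}

\appendix
\section{A Proof of Lemma~\ref{lem:profile}}\label{app:profile}

We turn the profile into a balanced test that has one additional pair of variables. Let
\[
w(z)_j=q_ju_j+(1-q_j)v_j\qquad\text{and}\qquad\nabla_j=(1-q_j)\partial_{u_j}-q_j\partial_{v_j}.
\]
The \emph{diagonal} is the set of points $(\Delta w,s)$. Call a smooth function \emph{balanced} if each $\nabla_j$ of it vanishes on the diagonal, and \emph{DR} if all its Hessian entries are non-positive. Every smooth function of $(w(z),s)$ is balanced. We absorb errors using
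\[
\Gamma(z,s)=2-\exp\Bigl(-s-\sum_jw(z)_j\Bigr).
\]
This function is balanced and at least $1$. Its $s$-derivative is positive and all its Hessian entries are negative.

We modify $A$ and $c$ in steps, keeping their names, and track two numbers. The \emph{value} is the supremum of $A(\Delta w,s)$ over the candidates, and the \emph{target} is $(A+c)(z^*,0)$. The steps use small parameters $h$, $1/L$, $h'$ and $\eta$, chosen in this order. In each step, any increase of the value or decrease of the target tends to $0$ with the parameter of that step, once the earlier parameters are fixed. It therefore suffices to end with a balanced test whose numerator and denominator approximate the final value and target.

\paragraph{Step 1: Smoothing along the diagonal.}
By (P1), $c$ is non-increasing in every coordinate. Together with (P3) at $w=\one$, this gives $0\le c\le K$. Also by (P1), $A$ and $A+c$ are concave along non-negative directions. Being locally bounded and concave in each coordinate, they are Lipschitz on the rational points of every compact box in $(0,1)^{2k}\times(0,\infty)$. We extend them to this open set by continuity, which preserves (P1)--(P4).

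Let $(\xi,\xi_0)\in\bR^k\times\bR$ have a smooth density with compact support in $(h,2h)^{k+1}$, where $h$ is rational. Replace $A(z,s)$ by $\bE[A((1-3h)z+\Delta\xi,s+\xi_0)]$, and do the same for $c$. The new functions are defined, and obey (P1)--(P4), within distance $h/2$ of $[0,1]^{2k}\times[0,\infty)$. By non-negativity and concavity in each coordinate, the target is multiplied by at least $(1-2h)^{2k+1}$. By non-negativity and concavity along rays from the origin, the value is multiplied by at most $1+2h/q_{\min}$.

A derivative in a direction parallel to the diagonal can be moved onto the density of $(\xi,\xi_0)$. Hence, such derivatives of any fixed order are bounded by a constant times the local supremum of the function being averaged. The all-ones direction is parallel to the diagonal. So $c$ has a bounded derivative in this direction and, being non-increasing, is globally Lipschitz. Its monotone convergence as $s\to\infty$ is therefore uniform in $z$. As $\partial_s^2c$ is bounded too, we conclude that, within distance $h/3$ of the domain,
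\begin{equation}\label{eq:c}
0\le c\le K,\qquad c\text{ is Lipschitz},\qquad\sup_z|\partial_sc(z,s)|\to0\text{ as }s\to\infty.
\end{equation}

\paragraph{Step 2: Exact balance.}
Convolve $A$ and $c$, in all variables, with a smooth probability density of radius $h'\ll h$. Now $A$ and $A+c$ are smooth, non-negative and DR, $c$ is non-increasing, and~\eqref{eq:c} holds uniformly in $h'$. We restrict attention to $s\le4L$. In this step, constants may depend on $h$ and $L$ but not on $h'$.

The convolution changes both functions by $O(h')$. The second derivative of $A$ in the all-ones direction is $O(1)$. It is the sum of all Hessian entries, which have a common sign, so every entry is $O(1)$. Apply (P2) and (P4) with $b=\sqrt{h'}$, expand by Taylor's theorem and divide by $b$. On the diagonal, this gives
\[
|\nabla_jA|=O(\sqrt{h'})\qquad\text{and}\qquad c\le\partial_sA+O(\sqrt{h'}).
\]
Let $I_j(w,s)=\nabla_jA(\Delta w,s)$. The original profile is locally Lipschitz, and derivatives parallel to the diagonal can be moved onto the density from Step~1. Thus, the derivatives of $I_j$ up to order three are $O(1)$. Since $I_j\to0$ uniformly as $h'\to0$, the Arzel\`a--Ascoli theorem shows that $I_j\to0$ in $C^2$.

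Subtract $\sum_j(u_j-v_j)\,I_j(w(z),s)$ from $A$. This makes $A$ balanced, because $\nabla_j(u_j-v_j)=1$ and $\nabla_jw(z)=0$. The change tends to $0$ in $C^2$. Hence, adding to $A$ a multiple of $\Gamma$ that tends to $0$ with $h'$ yields the following on $[0,1]^{2k}\times[0,4L]$.
\begin{itemize}
\item[$(*)$] $A$ and $A+c$ are smooth, non-negative and DR; $c$ is non-negative and non-increasing; $A$ is balanced; and $\partial_sA>c$ on the diagonal.
\end{itemize}

\paragraph{Step 3: Removing the dependence on large $s$.}
Let $\rho(s)$ be smooth and non-increasing, equal to $1$ on $[0,L]$ and to $0$ on $[2L,\infty)$, with $|\rho'|=O(1/L)$ and $|\rho''|=O(1/L^2)$. Replace $c$ by $\rho c$. The Hessian of $A+\rho c$ is a convex combination of the Hessians of $A$ and $A+c$, plus error terms supported on $L\le s\le2L$. By~\eqref{eq:c}, and uniformly in $h'$, these errors are $\rho'\partial_zc=O(1/L)$ in the $(z,s)$ entries and $2\rho'\partial_sc+\rho''c=o(1/L)$ in the $(s,s)$ entry. To cancel them, add to $A$ the function
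\[
\kappa L\,(1-e^{-s/L})\Bigl(k+1-\sum_jw(z)_j\Bigr).
\]
It is non-negative, balanced, DR and increasing in $s$. For $s\le2L$, its $(z,s)$ Hessian entries are at most $-\Omega(\kappa)$ and its $(s,s)$ entry is at most $-\Omega(\kappa/L)$. So some $\kappa$ that tends to $0$ as $L\to\infty$ restores $(*)$. The value grows by at most $\kappa(k+1)$, and the target is unchanged.

By $(*)$, we have $\partial_sA(z,s)\ge\partial_sA(\Delta\one,s)>0$ everywhere. Let $\vartheta$ be smooth, concave and non-decreasing, with $\vartheta(s)=s$ for $s\le3L$ and $\vartheta$ constant for $s\ge4L$. Replace $A(z,s)$ by $A(z,\vartheta(s))$, and extend $c$ by zero. Now $(*)$ holds for all $s\ge0$, except that the strict inequality is guaranteed only for $s\le3L$. Moreover, $\partial_sA\ge0$, $c=0$ for $s\ge2L$, and $A$ does not depend on $s$ for $s\ge4L$.

\paragraph{Step 4: The additional pair of variables.}
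Choose $\gamma>0$ such that $\partial_sA-c\ge2\gamma$ on the diagonal for $s\le3L$. For $2L\le s\le3L$ this inequality holds at every $z$, since $c=0$ there and $\partial_sA$ is non-increasing. Let $\phi$ be the convolution of $a\mapsto\max\{0,a+\gamma/2\}$ with a smooth symmetric density of radius $\gamma/2$. Then $0\le\phi'\le1$, $\phi(a)\ge\max\{0,a+\gamma/2\}$, and $\phi(a)=0$ for $a\le-\gamma$.

Define $E=\phi(c-\partial_sA)$ for $s\le3L$, and $E=0$ for $s\ge2L$. The two definitions agree where both apply. The function $E$ is smooth and non-negative, and it vanishes near the diagonal. Furthermore, $\partial_sA+E$ is non-increasing in every coordinate, because its gradient is a convex combination of the gradients of $\partial_sA$ and $c$. For $s\le3L$, we have $\partial_sA+E\ge c+\gamma/2$.

Let $\beta\colon[0,1]\to[0,\eta]$ be smooth, concave and non-decreasing, with $\beta(t)=t$ for $t\le\eta/2$. For $s\ge0$ and $t\in[0,1]$, define the non-negative function
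\[
J(z,s,t)=A(z,s+\beta(t))+\beta(t)\,E(z,s)+(t-\beta(t))\,c(z,s).
\]
We check its Hessian entries. Here constants may depend on everything except $\eta$.
\begin{itemize}
\item In the variables $(z,s)$, the entries are within $O(\eta)$ of those of $A+tc$, which are non-positive.
\item We have $\partial_tJ=\beta'\cdot[\partial_sA(z,s+\beta)+E]+(1-\beta')\,c$ and $0\le\beta'\le1$. Since $\partial_sA+E$ and $c$ are non-increasing, the derivatives of $\partial_tJ$ in $z$ and $s$ are at most $O(\eta)$.
\item We have $\partial_t^2J=\beta''\cdot[\partial_sA(z,s+\beta)+E-c]+(\beta')^2\,\partial_s^2A(z,s+\beta)$. The bracket is at least $\gamma/2-O(\eta)$ for $s\le3L$, and it equals $\partial_sA(z,s+\beta)\ge0$ for $s\ge2L$. So $\partial_t^2J\le0$ for small $\eta$.
\end{itemize}
For $s\ge4L$ we have $J=A(z,4L)$, so positive entries occur only in a compact region. Adding $O(\eta)\cdot\Gamma(z,s+t)$ therefore makes $J$ positive and all its Hessian entries negative.

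Pick a rational $q_0\in(0,\eta/2)$ with $(1-q_0)\eta/(2q_0)>4L$. Substitute $t=u_0$ and $s=(1-q_0)v_0/q_0$, where $u_0,v_0\in[0,1]$. This preserves the signs of the Hessian entries, and $s+t=(q_0u_0+(1-q_0)v_0)/q_0$. Consider a point with $z=\Delta w$ and $u_0=v_0=w_0$. In a neighborhood of it,
\[
J=A(z,s+t)+O(\eta)\cdot\Gamma(z,s+t).
\]
For $w_0<\eta/2$ this holds because $\beta(t)=t$ and $E=0$, and for $w_0\ge\eta/2$ it holds because $s>4L$. Hence, $J$ is balanced for $(q_0,q)$. If $w_0\le q_0$ and $w\le q$, then $s+t\le1$, so $J$ is at most the value plus $O(\eta)$ at this point. At $z=z^*$ and $(u_0,v_0)=(1,0)$, the function $J$ is at least the target minus $O(\eta)$.

\paragraph{Step 5: Passing to a polynomial.}
Let $z$ now denote all $2k+2$ variables. The vector $z-\Delta w(z)$ has entries $(1-q_j)(u_j-v_j)$ and $-q_j(u_j-v_j)$. By balance, the first order term of the Taylor expansion around $\Delta w(z)$ vanishes. Thus,
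\[
J(z)=J(\Delta w(z))+\sum_{i,j}(u_i-v_i)(u_j-v_j)\,R_{ij}(z)
\]
for smooth functions $R_{ij}$. Approximate $w\mapsto J(\Delta w)$ and the $R_{ij}$ in $C^2$ by polynomials with rational coefficients. The resulting polynomial is exactly balanced. For a close enough approximation, it is positive and has negative Hessian entries on the cube. It is therefore a balanced test, and its ratio is at least $\chi$. As all the losses above can be made arbitrarily small, the lemma follows. \qed

\section{A Proof of Lemma~\ref{lem:labels}}\label{app:labels}

We use the following Gaussian comparison~\cite{MS00}. Let $X$ and $X'$ be centered Gaussian vectors with equal variances and with $\mathrm{Cov}(X_i,X_j)\le\mathrm{Cov}(X'_i,X'_j)$ for all $i,j$. Then $\bE[\varphi(X)]\ge\bE[\varphi(X')]$ for every bounded measurable $\varphi$ that is submodular on the lattice $\bR^n$. This applies to $\varphi(X)=g(\{i:X_i\le c_i\})$ for any thresholds $c_i$.

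\paragraph{Construction.}
Let $\eta>0$ be a small constant depending on $r$ and $\xi$. Consider words of length $l=\lfloor2\eta^{-2}\ln n\rfloor+1$ over an alphabet of size $Q=\lceil2/\eta\rceil$. By Hoeffding's inequality, a random word agrees with a given word in more than $\eta l$ positions with probability at most $e^{-\eta^2l/2}<1/n$. A greedy scan of the $Q^l=n^{O(1)}$ words therefore finds $n$ words that pairwise agree in at most $\eta l$ positions. Their normalized incidence vectors are non-negative unit vectors $\nu_1,\dots,\nu_n\in\bR^d$, where $d=Ql$, and $\ip{\nu_i}{\nu_j}\le\eta$ for $i\ne j$.

Let $\gamma$ be a standard Gaussian vector in $\bR^d$. Obtain $\tilde\gamma$ by rounding each coordinate, independently and without bias, to an adjacent multiple of $\eta^2$. Let $U$ be uniform in $[0,1]$ and independent of both. Let $\Phi$ be the standard normal distribution function, and put $\tau_a=\Phi^{-1}(a)$, so that $\tau_0=-\infty$ and $\tau_1=\infty$. Define $\theta_i$ as the least $a\in\{1/r,\dots,1\}$ with $\ip{\nu_i}{\tilde\gamma}+\eta U\le\tau_a$. These labels are non-decreasing functions of the independent variables $\tilde\gamma_1,\dots,\tilde\gamma_d,U$. We analyze them first, and reduce the support afterwards.

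\paragraph{Accuracy.}
Assume $\|g\|_\infty\le1$, and let $F_g$ be the multilinear extension of $g$. Elements with $y_i\in\{0,1\}$ are treated identically by $T_\theta(y)$ and $\RSet(y)$. We fix them inside $g$, and so assume $1/r\le y_i\le1-1/r$.

If $a\in[\rho,1-\rho]^\cN$ and $a'\in[0,1]^\cN$, then
\begin{equation}\label{eq:lipschitz}
F_g(a')\ge F_g(a)-2\|a-a'\|_\infty/\rho.
\end{equation}
To see this, let $\lambda=\|a-a'\|_\infty/\rho$, and assume $0<\lambda<1$, since otherwise the claim is trivial. Move from $a$ down to the coordinate-wise minimum of $a$ and $a'$, and then up to $a'$. Each move can be prolonged by a factor of $1/\lambda$ inside the cube. As $F_g$ is non-negative and concave along both lines, each move retains at least a $1-\lambda$ fraction of the value.

Let $\sigma_i(\gamma)=\Pr_U[\ip{\nu_i}\gamma+\eta U\le\tau_{y_i}]$. This is a $(1/\eta)$-Lipschitz function of $\ip{\nu_i}\gamma$. Given $\gamma$, the variable $\ip{\nu_i}{\tilde\gamma-\gamma}$ has mean zero and variance at most $\eta^4$. Hence,
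\begin{equation}\label{eq:conditional}
\bigl|\Pr[i\in T_\theta(y)\mid\gamma]-\sigma_i(\gamma)\bigr|\le\eta\qquad\text{for all $i$ and }\gamma.
\end{equation}
Since $|\bE[\sigma_i(\gamma)]-y_i|\le\eta$, the marginals of $T_\theta(y)$ are within $2\eta$ of $y$. Lemma~\ref{lem:harris}, applied to the negated variables, and~\eqref{eq:lipschitz} with $\rho=1/(2r)$ give $\bE[g(T_\theta(y))]\le F_g(y)+8r\eta$.

For the other direction, Lemma~\ref{lem:chain} shows that $\hat g$ is $2$-Lipschitz in the $\ell_\infty$ norm. Part (c) of that lemma and~\eqref{eq:conditional} then give
\[
\bE[g(T_\theta(y))]\ge\bE[\hat g(\sigma(\gamma))]-2\eta=\bE\bigl[g(\{i:\ip{\nu_i}\gamma+\eta U\le\tau_{y_i}\})\bigr]-2\eta.
\]
For each fixed $U$, compare $X_i=\ip{\nu_i}\gamma$ with $X'_i=\sqrt\eta\,Z_0+\sqrt{1-\eta}\,Z_i$, where $Z_0,\dots,Z_n$ are independent standard normal variables. The Gaussian comparison shows that the last expectation is at least $\bE[F_g(y')]$, where
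\[
y'_i=\Phi\left(\frac{\tau_{y_i}-\eta U-\sqrt\eta\,Z_0}{\sqrt{1-\eta}}\right).
\]
The thresholds $\tau_{y_i}$ are bounded in terms of $r$, so $\bE[\|y'-y\|_\infty]=O_r(\sqrt\eta)$. By~\eqref{eq:lipschitz}, we get $\bE[g(T_\theta(y))]\ge F_g(y)-O_r(\sqrt\eta)$. Choose $\eta$ so that both errors are at most $\xi/2$.

\paragraph{Support.}
Since $\bE[e^{|\tilde\gamma_j|}]\le e^3$, Markov's inequality shows that $\|\tilde\gamma\|_1\le3d+\ln(4n^2/\xi)$ except with probability $\xi/(4n^2)$. The lattice $\eta^2\mathbb Z^d$ has only $2^{O(d+\log n)}=n^{O(1)}$ points in this ball. We condition on $\tilde\gamma$ being one of them. For each such point, $\theta$ is a step function of $U$ with at most $nr+1$ values. The probability of each outcome is the length of an interval times a product of one-dimensional Gaussian integrals, and can be computed to any inverse polynomial accuracy in polynomial time. We thus obtain an explicit rational distribution of polynomial support within total variation distance $\xi/(2n^2)$ of the labels analyzed above. This changes $\bE[g(T_\theta(y))]$ by at most $\xi/2$, which completes the proof. \qed

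\end{document}
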